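# Superexponential Gaps between Resource Consumption Branching and Ryan–Foster Branching in Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bin packing model of Pessoa, Sadykov and Uchoa branches over accumulated resource consumption. Unlike Ryan–Foster branching, this does not make pricing harder. We determine what that advantage can cost in tree size when nodes are closed only by their linear programming bounds. With $I$ items, each scheme always has a tree with at most $I!$ leaves. We build instances that have Ryan–Foster trees of size $O(I^2)$, while every resource consumption tree has $I^{\Omega(I)}$ nodes under the non-increasing item order and under almost all other orders. One special order gives size $O(I)$. On a second family, Ryan–Foster trees are again quadratic, and resource consumption trees have $2^{\Omega(I)}$ nodes under every order. On a third, the non-increasing order gives linear resource consumption trees, and Ryan–Foster trees have $I^{\Omega(I)}$ nodes. The lower bounds hold with all rank-1 cuts on any fixed number of rows. They are tight up to the constant in the exponent.

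## 1 Introduction

In the Bin Packing Problem (BPP), a set $\mathcal I$ of $I$ items with positive integer weights $w_i\le Q$ must be packed into the minimum number OPT of bins of capacity $Q$. Leading exact algorithms solve the relaxation of Gilmore and Gomory [11] by column generation and then branch. This paper compares two branching schemes:

- **Ryan–Foster (RF) branching** [17], applied to the BPP in [21], selects two items. They must share a bin in one child and use different bins in the other. Pricing becomes a knapsack problem with conflicts.
- **Branching over accumulated resource consumption (RC)** [10] fills every bin in a fixed order of the items. It selects an item and a threshold. The consumption after packing that item is below the threshold in one child and at least the threshold in the other. Pricing remains a shortest path problem with one resource.

Pessoa, Sadykov and Uchoa [14] brought RC branching to the BPP and studied whether it can be used alone. In their experiments it solved more instances than RF branching, which they attribute to cheaper pricing. They also tried three item orders (non-increasing, alternating and random) and observed no significant difference. Their analysis does not address the number of nodes.

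Exponential lower bounds for branch-and-bound go back to Jeroslow [13]. Dey et al. [8] prove such bounds for general disjunctions, and Basu et al. [1] compare branching with cutting. Those works concern explicitly given integer programs. For the BPP, branching schemes are usually compared on benchmarks such as the AI and ANI classes, which were recently shown to admit polynomial and pseudopolynomial algorithms, respectively [6]. We know of no published separation between the two schemes above.

We prove the following. The lower bounds allow any choice of branchings, an optimal incumbent, and all rank-1 cuts on a fixed number of rows. The upper bounds use no cuts.

- **RC can be superexponentially worse than RF (Theorem 1).** There are instances with $Q=O(\sqrt I)$ and at most eight items per bin on which RF needs $O(I^2)$ nodes and RC needs $I^{\Omega(I)}$. This holds for the non-increasing order, the alternating order and, with high probability, a random order. Under one special order, RC needs $O(I)$ nodes.
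- **No order removes an exponential gap (Theorem 2).** There are instances with $Q=378$ on which RF needs $O(I^2)$ nodes and RC needs $2^{\Omega(I)}$ under every order.
- **RF can be superexponentially worse than RC (Theorem 3).** There are instances with $Q=132$ on which RC needs $O(I)$ nodes under the non-increasing order and RF needs $I^{\Omega(I)}$.

Proposition 1 shows that these lower bounds are tight up to the constant in the exponent. For comparison, dynamic programming over subsets solves any instance with $O(I2^I)$ arithmetic operations.

The proofs borrow from proof complexity. Theorem 1 combines a random restriction argument, as in [2], with an adversary that moves a defect through a graph, as is usual for Tseitin formulas [3, 20]. Theorem 2 uses the game of Pudlák and Impagliazzo [16]. The counting in Theorem 3 follows the bounds for the pigeonhole principle in tree-like resolution [4, 7, 12]. That counting relies on the two answers to a query being very unbalanced. A threshold can split the possibilities evenly, so Theorem 1, our main result, needs a different construction.

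Section 2 recalls the model, and Section 3 gives two tools. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses their scope.

## 2 Reviewing the Model and the Branching Schemes

### 2.1 Patterns and Branching

Fix an order $\prec$ of the items. A *pattern* is a nonempty set $p\subseteq\mathcal I$ with $w(p)\le Q$. Each item $i$ has an interval $[l_i,u_i]$, equal to $[0,Q]$ at the root. A pattern $i_1\prec\dots\prec i_k$ respects the intervals if the consumptions
$$S_0=0,\qquad S_h=\max\{l_{i_h},\,S_{h-1}+w_{i_h}\}$$
satisfy $S_h\le u_{i_h}$ for $1\le h\le k$. These are the resource constrained paths of [14].

An RC branching $(i,t)$, with $t$ an integer and $l_i<t\le u_i$, gives item $i$ the interval $[l_i,t-1]$ in one child and $[t,u_i]$ in the other. An RF branching $\{i,j\}$ has a *together* child, which forbids the patterns containing exactly one of the two items, and an *apart* child, which forbids those containing both. A pattern is *allowed* at a node if it obeys all decisions leading to that node.

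### 2.2 Formulation and Cuts

The linear program (LP) of a node has a variable for each allowed pattern:
$$\min\sum_p\lambda_p\qquad\text{s.t.}\qquad\sum_{p\ni i}\lambda_p=1\quad(i\in\mathcal I),\qquad\lambda\ge0. \tag{1}$$
An *$r$-row rank-1 cut* [15] is an inequality
$$\sum_p\lfloor\rho(p)\rfloor\lambda_p\le\lfloor\rho(\mathcal I)\rfloor, \tag{2}$$
where $\rho\in\mathbb R_+^{\mathcal I}$ has at most $r$ nonzero entries and $\rho(p)=\sum_{i\in p}\rho_i$. By the equations in (1), we may assume that every $\rho_i<1$. In particular, $r=1$ means no cuts. The BPP experiments in [14] use at most four rows.

### 2.3 Tree Size

**Definition 1.** Fix $r\ge1$. A node is *open* if (1), with all $r$-row cuts, has a solution of value at most $\mathrm{OPT}-1$. Otherwise it is *closed*. A finite tree is *complete* if all its leaves are closed. We write $T^r_{RC}(\prec)$ and $T^r_{RF}$ for the minimum number of nodes in a complete tree of each scheme, and omit $r$ when it is 1.

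The RC part of the next statement rests on the same fact as Lemma 1 of [14]: fixing the consumptions of all items removes the integrality gap.

**Proposition 1.** *For every instance and order, $T_{RC}(\prec)\le2\min\{I!,Q^I\}$ and $T_{RF}\le2\,I!$.*

*Proof.* Number the items according to $\prec$ and treat them in turn.

For RC, each treated item $j$ gets a value $t_j$, which is its consumption in every allowed pattern. The *candidates* of item $i$ are $w_i$ and the numbers $t_j+w_i\le Q$ with $j<i$. Branch on $i$ at every candidate other than $w_i$. This gives at most $\min\{i,Q\}$ intervals. Each contains one candidate, which we take as $t_i$. In an allowed pattern, the previous consumption plus $w_i$ is a candidate not above $u_i$, so it is at most $t_i$. Since $l_i=t_i$ or $t_i=w_i$, the consumption at $i$ equals $t_i$.

At a leaf, put $j$ below $i$ when $j<i$ and $t_j+w_i\le t_i$. This is a partial order in which every chain fits in a bin and every allowed pattern is a chain. By Dilworth's theorem [9], the minimum number of chains covering the items equals the maximum size of an antichain. So some antichain has at least OPT items, and the LP value is at least OPT.

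For RF, maintain groups of items. Branch on $i$ and the first member of each group, one group after another, stopping at a together decision. If there is none, $i$ starts a new group. This gives at most $i$ outcomes. At a leaf, only the groups themselves can be allowed, so the leaf is closed. ∎

## 3 Instances without Slack

All our instances have total weight $mQ$ for an integer $m$. A pattern is *full* if its weight is $Q$. A solution of (1) is *exact* if it uses only full patterns. Since
$$\sum_p\lambda_p\,(Q-w(p))=Q\Big(\sum_p\lambda_p-m\Big),$$
a solution has value at most $m$ if and only if it is exact.

The *load* $L_p(i)$ is the total weight of the items of $p$ up to and including $i$. A full pattern has no capacity to waste, so it respects the intervals if and only if $L_p(i)\in[l_i,u_i]$ for all $i\in p$. For example, let $Q=10$ and take weights $5,3,2$ in this order. The loads are $5,8,10$. Giving the second item the interval $[9,10]$ forbids the pattern, because the last consumption becomes 11.

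Our first lemma gives short trees.

**Lemma 1.** *Suppose the items fit in $m+1$ bins. Let $M$ be a family of full patterns such that $0<\sum_{p\in M}\lambda_p<1$ in every exact solution. Then $\mathrm{OPT}=m+1$, and the following hold.*

*(a) Let $E$ be a set of pairs such that a full pattern is in $M$ exactly when it contains a pair of $E$. Then $T_{RF}\le2|E|+1$.*

*(b) Let $J$ be a set of items, and for $i\in J$ let $Z_i$ be one side of a threshold. Suppose a full pattern $p$ is in $M$ exactly when $L_p(i)\in Z_i$ for some $i\in J\cap p$. Then $T_{RC}(\prec)\le2|J|+1$.*

*Proof.* A packing into $m$ bins would be an integer exact solution, which is impossible. For (a), branch on the pairs of $E$ in turn, always continuing in the apart child. An exact solution of a together child would give $M$ a total value of at least 1. An exact solution of the last apart child would give it value 0. So all leaves are closed. For (b), do the same with the side $Z_i$ in the role of the together child. ∎

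The second lemma certifies that a node is open. The *type* of a set of items is its multiset of weights, written with exponents for multiplicities. We add and scale types as vectors of multiplicities.

**Lemma 2.** *Let $\mathrm{OPT}=m+1$. A node is open if the items can be split into allowed full patterns and a set $C$, called the core, such that:*

1. *the type of $C$ is $\sum_\tau\alpha_\tau\tau$, where $\alpha_\tau>0$ and each type $\tau$ has weight $Q$ and at most $\kappa$ items;*
2. *every subset of $C$ having one of these types is allowed;*
3. *every weight present in $C$ occurs there at least $2r\kappa$ times.*

*Proof.* Give value 1 to the patterns outside $C$. Spread each $\alpha_\tau$ uniformly over the subsets of $C$ of type $\tau$. By symmetry among items of equal weight, this is an exact solution. By the same symmetry, the patterns containing two given items of $C$ have total value at most $(\kappa-1)/(2r\kappa-1)\le1/(2r)$.

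Consider a cut (2) with all $\rho_i<1$. If $\rho(C)<1$, the patterns in $C$ contribute nothing to its left side. Otherwise, note that a pattern contributes only if it contains two items with nonzero multipliers. The patterns in $C$ then contribute at most
$$\sum_{i\in C}\rho_i\,\frac{r-1}{2r}\le\frac{\rho(C)}2\le\lfloor\rho(C)\rfloor.$$
Each pattern $p$ outside $C$ contributes $\lfloor\rho(p)\rfloor$. A sum of floors is at most the floor of the sum, so the cut holds. ∎

## 4 A Superexponential Bound for Resource Consumption Branching

The instance hides one fractional defect in a grid. Loads carry grid coordinates in their high digits and information about the defect in their low digits. A threshold can examine the low digits only if it matches the high ones, and a complete tree must do this for $\Omega(I)$ items along one branch.

### 4.1 The Instance

Let $D$ be a positive multiple of 12, and set $K=16r$, $U=1000D$ and $Q=8255U$. Each item has a *slot* $j\in\{1,\dots,8\}$ and an *offset* $o$. Its weight is
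$$(1000+2^{8-j})U+o.$$
Table 1 lists the offsets. There, $x,y\in\{1,\dots,D\}$, the *signs* $\sigma,\beta$ are $\pm1$, and $\mu\in\{0,1\}$. An item with $\mu=1$ is *marked*.

| Slot | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Offset | $100x$ | $\sigma(3+\mu)$ | $100y$ | $-100x$ | $\sigma(3+\mu)$ | $\sigma(\mu-8)$ | $\beta$ | $-100y$ |

Table 1: Offsets of the items.

**Lemma 3.** *Every pattern has at most eight items. A full pattern has one item in each slot, and its items in slots 2, 5 and 6 have a common sign $\sigma$. It is either* regular*, with one marked item and $\beta=\sigma$, or* crossed*, with three marked items and $\beta=-\sigma$.*

*Proof.* Offsets have absolute value at most $U/10$. So nine items weigh more than $Q$, and seven weigh less. Eight offsets sum to less than $U$ in absolute value. In a full pattern they therefore sum to zero, and the eight powers $2^{8-j}$ sum to 255. This forces the powers to be distinct.

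The offsets in slots 2, 5, 6 and 7 sum to a multiple of 100 of absolute value at most 17. Hence
$$3(\sigma_2+\sigma_5-2\sigma_6)+\big[\sigma_2\mu_2+\sigma_5\mu_5+\sigma_6(\mu_6-2)+\beta\big]=0.$$
The first term is a multiple of 6, and the bracket has absolute value at most 5. So both vanish. The three signs are then equal, and $\sigma(\mu_2+\mu_5+\mu_6-2)+\beta=0$. ∎

A *station* $(x,y)$ with *profile* $(m_2,m_5,m_6)$ consists of $48K$ items:

- $6K$ items in each of slots 1, 3, 4 and 8, with the offsets given by $x$ and $y$;
- $3K$ items of each sign in each of slots 2, 5, 6 and 7, where $m_j$ items of each sign are marked in slot $j\in\{2,5,6\}$.

If $m_2+m_5+m_6=3K$, the station splits into $6K$ regular patterns. The profile $(K,K,K)$ is *standard*, and $(K+1,K,K)$ is *charged*. Both have the same total weight, because the two extra marks have opposite signs.

A charged station has a fractional packing. For each sign, take the crossed type with coefficient $\frac12$. Take the regular types marked in slots 2, 5 and 6 with coefficients $K+\frac12$, $K-\frac12$ and $K-\frac12$. Every weight of the station occurs at least $K=16r$ times. Thus a charged station satisfies conditions 1 and 3 of Lemma 2 with $\kappa=8$.

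A *standard grid* has one standard station for each $(x,y)$. A *charged grid* is the same, except that station $(1,1)$ is charged. A *row* consists of the stations with the same $x$, and a *column* of those with the same $y$.

The instance $\mathcal A_D$ is one charged grid together with 17 standard grids. It has $I=864KD^2$ items and total weight $mQ$, with $m=108KD^2$. If we pack it as though all stations were standard, only one bin overflows, by one unit. So $m+1$ bins suffice.

### 4.2 Layered Orders

The *alternating* order of [14] takes the items in non-increasing order of weight and places them first, last, second, second to last, and so on.

**Definition 2.** An order of $\mathcal A_D$ is *layered* if we can select a set of items having the type of a charged grid, such that its items in slot $j$ precede its items in slot $j+1$ for every $j$.

**Lemma 4.** *The non-increasing and alternating orders are layered. A uniformly random order is layered with probability at least $1-(4D+14)e^{-D}$.*

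*Proof.* There are $4D+14$ distinct weights. A weight $w$ occurs $n_w\ge6KD$ times in a charged grid. It occurs at least $n_w+17(n_w-1)\ge16n_w$ times in $\mathcal A_D$.

Weights decrease from each slot to the next, so the non-increasing order is layered. The first half of the alternating order is non-increasing and has at least $8n_w$ items of weight $w$.

For a random order, give the items independent uniform positions in $[0,1]$. The number of items of a weight $w$ of slot $j$ that fall in the $j$-th eighth has mean at least $2n_w$. By the Chernoff bound, it is below $n_w$ with probability at most $e^{-n_w/4}\le e^{-D}$. ∎

### 4.3 The Lower Bound

Fix a layered order and the selected items. Split the other items into regular patterns once and for all. A *placement* distributes the selected items among the stations so that they form a charged grid.

Given a placement, each selected item has a *cell*. In slot 1 it is $\{w_i\}$, and in slot 8 it is $\{Q\}$. For an item of slot $j\in\{2,\dots,7\}$ in station $(x,y)$, it is the set of integers within distance 8 of
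$$U\sum_{h\le j}(1000+2^{8-h})+100c,\qquad c=\begin{cases}x,&j=2,\\x+y,&j=3,\\y,&4\le j\le7.\end{cases}$$
In a full pattern contained in one station, every load lies in the cell of its item. Note that cells in slot 2 depend only on the row, and cells in slot 5 only on the column.

We say that a selected item $i$ of slots 2–7 is *located* at a node if its cell contains $l_i$ or $u_i$.

**Lemma 5.** *For every placement, every complete RC tree has a node at which at least $d=D^2/48$ items are located.*

*Proof.* We walk down from the root, sometimes exchanging items between stations without changing their cells. Each station is *live* or *frozen*, and initially all are live. We maintain three properties.

(i) The unselected items and the frozen stations are split into allowed full patterns. These patterns are *fixed* and never change.

(ii) One live station is charged and the other live stations are standard. For each item of a live station, the cell is contained in the interval.

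(iii) The column of the charged station has at most $D/4+1$ frozen stations.

By (i) and (ii), Lemma 2 applies with the charged station as core. So the current node is open and has a branching $(i,t)$. If $i$ is in a fixed pattern, go to the child containing its load. If $i$ is in a live station and its cell lies on one side of the threshold, go to that side. In both cases the properties persist.

Otherwise $i$ is in a live station $s^*$, and its cell contains both $t-1$ and $t$. Call this a *hit*. Each hit will freeze at most three stations, so before the $d$-th hit fewer than $D^2/16$ stations are frozen. Call a row or column *heavy* if it has more than $D/4$ frozen stations. Fewer than $D/4$ rows and fewer than $D/4$ columns are heavy.

Let $s=(x,y)$ be the charged station. Choose a live station $s'=(x',y)\notin\{s,s^*\}$ whose row is not heavy. Then choose a live station $s''=(x',y')\notin\{s',s^*\}$ whose column is not heavy. Each choice excludes at most $D/2+3<D$ stations. For each sign, make two exchanges:

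1. a marked slot-5 item of $s$ with an unmarked slot-5 item of $s'$;
2. a marked slot-2 item of $s'$ with an unmarked slot-2 item of $s''$.

The first stays within a column and the second within a row, so no cell changes. Now $s$ has profile $(K+1,K-1,K)$, $s'$ has profile $(K-1,K+1,K)$, and $s''$ is charged. Item $i$ lies in $s$, $s'$ or $s^*$.

Freeze $s$, $s'$ and $s^*$. Their profiles sum to $3K$, so they split into regular patterns. These patterns are allowed, because the cells of their items lie in the intervals. Go to the child containing the load of $i$. Properties (i) and (ii) hold there. Column $y'$ was not heavy and has gained at most the frozen station $s^*$, so (iii) holds too.

From now on, the interval of $i$ contains its load, which lies in its cell. It also misses $t-1$ or $t$, both of which lie in the cell. So $i$ remains located. Since $i$ is now in a fixed pattern, later hits concern other items. The tree is finite and the walk meets no leaf, so $d$ hits occur. ∎

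**Theorem 1.** *Fix $r$. The instances $\mathcal A_D$ have $Q=O(\sqrt I)$, at most eight items per bin, and the following properties.*

*(a) $T_{RF}=O(I^2)$, and $T_{RC}(\prec)=O(I)$ for some order.*

*(b) $T^r_{RC}(\prec)=I^{\Omega(I)}$ for the non-increasing order, for the alternating order, and for all but a fraction $e^{-\Omega(\sqrt I)}$ of all orders.*

*Proof.* (a) Slot 2 has $n=54KD^2$ items of sign $+1$. In an exact solution, the patterns with $\sigma=+1$ therefore have total value $n$. They cover $n+1$ marked items. By Lemma 3, the family $M$ of crossed patterns with $\sigma=+1$ has total value exactly $\frac12$.

Let $A$ be the set of slot-2 items of sign $+1$, and $J$ the set of slot-7 items of sign $-1$. A full pattern is in $M$ exactly when it meets both sets. So Lemma 1(a) applies with $E=A\times J$. Now order the items with $A$ first and $J$ next. A full pattern $p$ is in $M$ exactly when $L_p(i)>w_i$ for some $i\in J\cap p$. So Lemma 1(b) applies.

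(b) By Lemma 4, it suffices to consider a layered order. Fix a complete tree. Take any placement and permute the selected items of each weight uniformly at random, independently for different weights.

Consider a weight $w$ of slots 2–7, which has $n_w$ positions in the grid. The cells of these positions are pairwise equal or disjoint. In a standard grid, the positions are divided equally among $D$ cells, and the charge adds or removes at most one position. So no cell belongs to more than $2n_w/D$ positions.

Fix a node. An item of weight $w$ is located there only if it receives one of at most $4n_w/D$ positions, namely those whose cell contains an endpoint of its interval. Hence $k$ given items of weight $w$ are all located with probability at most
$$\frac{(4n_w/D)^k}{n_w(n_w-1)\cdots(n_w-k+1)}\le\Big(\frac{4e}D\Big)^k,$$
since the denominator is at least $(n_w/e)^k$.

There are $48KD^2$ selected items. By independence across weights and a union bound over sets of $d$ items, the node has $d$ located items with probability at most $2^{48KD^2}(4e/D)^d$. By Lemma 5, some node always has that many. The number of nodes is therefore at least
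$$2^{-48KD^2}\Big(\frac D{4e}\Big)^{D^2/48}=2^{\Omega(D^2\log D)}=I^{\Omega(I)}.\qquad∎$$

## 5 An Exponential Bound for Every Item Order

Theorem 1 leaves the hope that a well chosen order always makes RC competitive with RF. The next family rules this out.

Let $Q=378$. The five *basic* types are
$$B_1=189^2,\quad B_2=54^7,\quad B_3=14^{27},\quad B_4=29\cdot41\cdot14^{22},\quad B_5=29^5\cdot41^5\cdot14^2.$$
A *unit* consists of one pattern of each basic type, and has 72 items. The *seed* has type $29\cdot14^{23}\cdot54^4\cdot189$. It weighs $2Q$ and fits in three bins. The instance $\mathcal B_N$ is the seed together with $N$ units, so $I=72N+29$. With the full type $X=54\cdot29^3\cdot41\cdot14^{14}$, we have
$$\text{seed}=\tfrac12X+\tfrac12B_1+\tfrac12B_2+B_3-\tfrac12B_4. \tag{3}$$

**Lemma 6.** *The instance $\mathcal B_N$ has $\mathrm{OPT}=m+1$ and $T_{RF}=O(I^2)$.*

*Proof.* Take a full pattern of a type other than $B_1$ and $B_2$. Let it have $b,c,g,h$ items of weights $29,41,54,189$. Then $h\le1$, $g\le6$, and
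$$b-c\equiv2g+7h\pmod{14}.$$

If $h=1$, then $g\le3$, and either $b\ge7$ or $c\ge7-2g$. In both cases the other items weigh at least $203>189$, which is impossible. If $h=0$ and $b-c\ne2g$, then $b\ge14$ or $c\ge14-2g$. In both cases the pattern weighs at least $406>378$. Hence $h=0$ and $b-c=2g$.

Let $M$ be the family of full patterns containing both weights 29 and 54. These have $b-c\ge2$, and all other full patterns have $b=c$. The instance has exactly one more item of weight 29 than of weight 41. So $M$ has total value in $(0,\frac12]$ in every exact solution, and Lemma 1(a) applies. ∎

**Definition 3.** A node is *$k$-free* if the items split into allowed full patterns and a set $F$ such that $F$ has the type of the seed plus $k$ units, and every subset of $F$ of a basic type is allowed.

**Lemma 7.** *There is $k_0=O(r)$ such that, under any order, every $k$-free node of an RC tree with $k\ge k_0$ is open.*

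*Proof.* Set $K=27r$, $\Lambda=51K+75$ and $k_0=3\Lambda$. Each of the five weights occurs at least $5\Lambda$ times in $F$. Scan $F$ in order until some weight has appeared $\Lambda$ times, and call those $\Lambda$ items a *block*. Continue from that point with the remaining weights, resetting the counts. We obtain one block for each weight, and the blocks do not interleave.

Choose a core $C$ with the type of the seed plus $K$ units. It needs at most $51K+23$ items of any weight. So we can take it from the blocks while avoiding the first 26 and the last 26 items of each block. The rest of $F$ splits into basic patterns.

By (3), the type of $C$ is a positive combination of $X$ and the basic types. Every weight occurs in $C$ at least $54r$ times. By Lemma 2 with $\kappa=27$, it remains to show that every $p\subseteq C$ of type $X$ is allowed.

Let $i\in p$. We find a basic pattern $q\ni i$ in which the weight before $i$ is no larger than in $p$. Take $q$ from the blocks, with $i$ first among its items of weight $w_i$.

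- If $w_i$ is 14 or 54, use $B_3$ or $B_2$. Nothing precedes $i$.
- Otherwise let $\{w_i,w'\}=\{29,41\}$. If the block of weight 14 comes after $i$, use $B_4$. Only one item, of weight $w'$, can precede $i$. If it does, then $p$ also has an item of that weight before $i$.
- In the remaining case the block of weight 14 comes before $i$, and we use $B_5$. If $w'=41$ and its block precedes $i$, the weight before $i$ is 233 in $q$ and at least $196+41=237$ in $p$. Otherwise it is at most 173 in $q$ and at least 196 in $p$.

Since $q$ is allowed, $l_i\le L_q(i)\le L_p(i)$. The same argument in the reverse order gives a basic pattern $q'\ni i$ with no more weight after $i$ than $p$ has. Then $L_p(i)\le L_{q'}(i)\le u_i$. So $p$ is allowed. ∎

**Theorem 2.** *The instances $\mathcal B_N$ have $Q=378$ and $T_{RF}=O(I^2)$. For every order and every $r$,*
$$T^r_{RC}(\prec)\ge2^{I/72-O(r)}.$$

*Proof.* The root is $N$-free. We show, by induction on its height, that a complete subtree rooted at a $k$-free node has at least $2^{k-k_0}$ leaves. This is trivial for $k\le k_0$. Otherwise the node is open by Lemma 7, so it has a branching $(i,t)$.

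If $i\notin F$, one child is $k$-free. The same holds if the loads of $i$ in all basic subsets of $F$ containing it lie on one side of the threshold.

In the remaining case, each child allows some basic pattern $q\subseteq F$ containing $i$. Extend $q$ to a unit and remove that unit from $F$. The other patterns of the unit do not contain $i$, and neither do the basic subsets of what remains. They are therefore still allowed. Both children are $(k-1)$-free, which completes the induction. ∎

## 6 A Superexponential Bound for Ryan–Foster Branching

We finally reverse the roles of the two schemes. We use the capacity 132 and the weights 44, 33 and 12 of a cutting stock example of Scheithauer and Terno [19], and add the weights 1 and 130.

In this section the *basic* types are
$$130\cdot1^2,\qquad12^{11},\qquad33^4,\qquad44^3.$$
A *unit* has one pattern of each type, and 21 items. The *seed* has type $1\cdot12^{10}\cdot33^3\cdot44$. It weighs $2Q$ and fits in three bins. The instance $\mathcal C_N$ is the seed together with $N$ units. We have
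$$\text{seed}=\tfrac1{132}(1^{132})+\tfrac{10}{11}(12^{11})+\tfrac34(33^4)+\tfrac13(44^3). \tag{4}$$

**Theorem 3.** *Fix $r$. The instances $\mathcal C_N$ have $Q=132$, $T_{RC}(\prec)=O(I)$ for the non-increasing order, and $T^r_{RF}=I^{\Omega(I)}$.*

*Proof.* Reducing modulo 3 and 4, the equation $44a+33b+12c=131$ forces $a\ge1$ and $b\ge3$. With right side 130, it forces $a\ge2$ and $b\ge2$. Both are impossible. So a full pattern without weight 130 has either no items of weight 1 or at least three. A full pattern with weight 130 is basic.

For a set of items, consider the number of weight 1 minus twice the number of weight 130. This quantity is 1 for the whole instance. It is at least 3 on the family $M$ of full patterns with three or more items of weight 1, and it is 0 on all other full patterns. So $M$ has total value in $(0,\frac13]$ in every exact solution. In the non-increasing order, a full pattern is in $M$ exactly when an item of weight 1 has load at most 130. Lemma 1 gives $\mathrm{OPT}=m+1$ and $T_{RC}(\prec)\le4N+3$.

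For the lower bound, let $N$ be large and set
$$K=264r,\qquad G=21K+15,\qquad\Delta=\lfloor N/(5G)\rfloor,\qquad h=\lfloor N/6\rfloor.$$
Two items are *compatible* if some basic pattern contains both. We walk down a complete RF tree, fixing units as we go. The items not yet fixed are *free*. A *conflict* is a compatible pair that was set apart while both items were free.

*The walk.* Consider a branching $\{i,j\}$. If one of the items is fixed, take the child that agrees with the fixed patterns. If both are free but are incompatible or already in conflict, take the apart child. Otherwise we have a *choice*:

- take the together child, and fix a unit with $i$ and $j$ in the same pattern; or
- take the apart child, and for each of $i,j$ that is still free and has now been in $\Delta$ conflicts, fix a unit containing it.

Consider any sequence of $h\Delta$ choices, exactly $h$ of which are together. It fixes at most $h+2h\Delta/\Delta\le N/2$ units. So at least $N/2$ items of each weight stay free, and no free item is in more than $\Delta$ conflicts.

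We pick the items of each new unit one at a time, avoiding conflicts with those already picked. This is possible because $20\Delta<N/2$. The fixed patterns are then allowed throughout the walk, and no together decision involves a free item.

*Every node of the walk is open.* Split the free items into groups: a core with the type of the seed plus $K$ units, and basic patterns. Each group has at most $G$ items. Choose the split with the fewest conflicts inside groups. An exchange argument, as in [18], shows that there are none.

Suppose $i$ has a conflict in its group. At most $G\Delta$ items conflict with a member of that group. At most $G\Delta$ items lie in groups containing an item in conflict with $i$. Since $2G\Delta<N/2$, some free item of weight $w_i$ is of neither kind. Exchanging it with $i$ reduces the number of conflicts inside groups, a contradiction.

The basic groups are therefore allowed. So is every subset of the core that has a basic type or type $1^{132}$. By (4), Lemma 2 applies with $\kappa=132$.

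*Counting.* The walk meets no leaf, so it uses its whole sequence of choices. Different sequences lead to different nodes. The tree thus has at least
$$\binom{h\Delta}{h}\ge\Delta^h=I^{\Omega(I)}$$
nodes. ∎

## 7 Conclusions

Under the non-increasing order, the worst-case size of a smallest complete tree is $I^{\Theta(I)}$ for both schemes. Each scheme reaches that size on instances where the other has polynomial trees. For the model of [14], this has two consequences:

- Keeping the pricing structure can cost a superexponential number of nodes. Strong branching and rank-1 cuts on a fixed number of rows cannot prevent this, and the best item order can still lose an exponential factor.
- The item order affects the strength of the branching. On the same instances it changes the smallest tree from linear to $I^{\Omega(I)}$, even though the three orders tried in [14] all give $I^{\Omega(I)}$ (with high probability, for the random one).

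These are asymptotic worst-case results with large constants, and they do not contradict the experiments in [14]. The instances have many repeated weights, which the model treats as distinct items. The lower bounds do not cover methods that aggregate such items, like the extended Ryan–Foster scheme of [5]. Nor do they cover branching on arc flows, cuts on arbitrarily many rows, or finishing a node with a general integer programming solver.

One question remains open. For the best order of each instance, we have shown only that the worst-case RC tree size lies between $2^{\Omega(I)}$ and $2\,I!$.
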